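# Risk control by the empirical likelihood posterior: sharp margins and least favourable classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liao and Jiang (2011) proved that an empirical likelihood (EL) posterior for an action and its risk controls the true risk up to any fixed margin. We ask how small the margin can be if it must work for every family of actions and every prior on that family. We consider bounded losses whose standard deviation $\sigma$ is bounded away from zero, and Lipschitz prior densities for the risk that are bounded away from zero at the true risk. Fix $\alpha<1/2$. With asymptotic probability at least $1-\alpha$, the posterior should give mass less than $\beta$ to underestimates of the risk by more than $c\sigma/\sqrt n$.

Write $z_\gamma$ for the upper normal quantile. When $\beta\ge e\alpha$ or $\beta>1/2$, the optimal $c$ is exactly $z_\alpha+z_\beta$, the value needed for a single classifier. When $\beta\le\alpha$, this value is insufficient, and the optimal $c^2$ lies between $2(z_\alpha^2+z_\beta^2)$ and $2(z_\alpha^2+z_\beta^2)+2$. The lower bound comes from linear classifiers with a Gaussian prior, and is exact up to $o(1)$ as $\beta\to0$ with $\alpha$ fixed. We obtain the corresponding margins for actions drawn conditionally on a target risk.

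Key words: classification, EL-posterior, frequentist calibration, least favourable configuration, Ehrhard inequality, partially identified models

## 1 Introduction

A user of a classification rule $C(X,\theta)$ must choose the action $\theta$, and would like to know the resulting risk $R(\theta)=E|Y-C(X,\theta)|$. Liao and Jiang (2011) address both tasks with one distribution. From a sample $D$ of size $n$, they form the empirical likelihood of the restriction $R(\theta)=r$ and obtain a joint posterior $P_{EL}(\theta,r|D)$.

Their Theorem 3.2 states that this posterior concentrates within any fixed distance $\epsilon$ of the curve $r=R(\theta)$. Their Corollary 3.1 deduces that an action drawn conditionally on $r\le r_0$ has true risk at most $r_0+\epsilon$, provided that $P_{EL}(r\le r_0|D)$ exceeds a constant $\xi$. Their Corollary 3.2 gives a similar statement for the minimal risk.

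Applying these results requires a value for $\epsilon$. This raises two questions: (i) what is the smallest margin that is valid at given confidence levels? (ii) Which families of classifiers make that margin necessary?

We measure the margin in standard errors. Let $\beta$ be the posterior mass that we allow on underestimates beyond the margin, and let $\alpha<1/2$ be the probability of a sample on which this allowance is reached. We let $n\to\infty$ with the levels fixed, and take the worst case over all problems that satisfy the boundedness and nondegeneracy conditions of Section 2.1. There are three findings.

A. If $\beta\ge e\alpha$ or $\beta>1/2$, the optimal margin is exactly $z_\alpha+z_\beta$. A single classifier is then least favourable. No family of classifiers needs a wider margin, whatever its size or dependence structure.

B. If $\beta\le\alpha$, a single classifier is not least favourable. Linear rules with Gaussian predictors and a Gaussian prior force the margin $\{2(z_\alpha^2+z_\beta^2)\}^{1/2}$. The square of the optimal margin exceeds the square of this bound by at most $2$, and by $o(1)$ when $\alpha$ is fixed and $\beta\to0$.

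C. The same formulas govern an action drawn conditionally on $r\le r_0$. If a fraction $\delta$ of the draws may miss the target by more than the margin, the relevant level is $\beta=\xi\delta/(1-\xi+\xi\delta)$.

Section 2 defines the optimal margin and discusses earlier work. Section 3 states the results, and Section 4 constructs the examples behind the lower bounds. Section 5 concludes. The remaining proofs are in the Appendix.

## 2 The EL-posterior and Its Margin

### 2.1 Setting

Let $D=(W_1,\dots,W_n)$ be i.i.d. copies of $W$, and let $\rho(w,\theta)$ be a jointly measurable loss on an arbitrary action space $\Theta$. Denote the mean and standard deviation of $\rho(W,\theta)$ by $R(\theta)$ and $\sigma(\theta)$, and its sample mean by $\hat R(\theta)$. The EL ratio is

$$\Lambda_n(\theta,r)=\sup\Big\{\prod_{i=1}^n np_i:\ p_i\ge0,\ \sum_ip_i=1,\ \sum_ip_i\rho(W_i,\theta)=r\Big\},$$

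with value zero if the constraints are infeasible. For a prior $\pi(d\theta)\,q(r|\theta)\,dr$ on $\Theta\times[0,1]$, the EL-posterior is

$$P_{EL}(d\theta,dr|D)\propto\Lambda_n(\theta,r)\,q(r|\theta)\,\pi(d\theta)\,dr .$$

It may be defined arbitrarily when the normalizing constant vanishes.

A *problem* consists of the law of $W$, the action space, the loss and the prior. Fix $\eta\in(0,1/4]$. Let $\mathcal M$ be the class of problems for which, at every $\theta$,

(A1) $0\le\rho(\cdot,\theta)\le1$ and $\sigma(\theta)\ge\eta$;

(A2) $q(\cdot|\theta)$ is bounded by $1/\eta$, is $1/\eta$-Lipschitz on $[0,1]$, and satisfies $q(R(\theta)|\theta)\ge\eta$.

These conditions allow the 0-1 loss and rescaled cost matrices. They place no restriction on $\pi$ or on the complexity of the family. (Formula (3.2) of Liao and Jiang uses a different convention when $\hat R(\theta)\in\{0,1\}$. Under (A1), this event has exponentially small probability at each $\theta$, and the choice affects none of our results.)

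For $c\in\mathbb R$, the posterior probability of underestimating the risk by more than $c$ standard errors is

$$M_n(c)=P_{EL}\big(r<R(\theta)-c\,\sigma(\theta)/\sqrt n\ \big|\ D\big).$$

The *optimal margin* is

$$c^*(\alpha,\beta)=\inf\Big\{c:\ \limsup_{n\to\infty}\ \sup_{\mathcal M}P\big(M_n(c)\ge\beta\big)\le\alpha\Big\}.\tag{2.1}$$

The supremum is inside the limit, so the problem may change with $n$. None of our bounds depends on $\eta$. We treat underestimation because that is the direction relevant to risk control. Replacing $\rho$ by $1-\rho$ gives the same constant for overestimation.

Throughout, $N$ and $N'$ are independent standard normal variables, with density $\phi$ and distribution function $\Phi$. We write $\bar\Phi=1-\Phi$ and $z_\gamma=\bar\Phi^{-1}(\gamma)$. We always take $\alpha\in(0,1/2)$ and $\beta\in(0,1)$, and abbreviate

$$z=z_\alpha>0,\qquad a=z_\beta,\qquad h=\phi(a)/\beta=E(N\,|\,N>a).$$

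### 2.2 Relation to earlier work

#### 2.2.1 Posterior asymptotics

Normal approximations for posteriors based on moment conditions were developed by Chernozhukov and Hong (2003) and Chib, Shin and Simoni (2018). Partially identified models are treated by Jiang (2017) and Chen, Christensen and Tamer (2018). Our Lemma A.1 is a simple uniform approximation of this type. It leads to averages $\sum_jw_j\Phi(G_j-c)$, where the $G_j$ are standard normal with unknown correlations. The main task is to find the worst correlations.

#### 2.2.2 Bounds that ignore the dependence

A standard way to avoid complexity assumptions is to average over the prior and apply Markov's inequality, as in PAC-Bayesian theory (McAllester 1999, Seeger 2002). Here $EM_n(c)\to\bar\Phi(c/\sqrt2)$, so this argument gives $c^*\le\sqrt2\,z_{\alpha\beta}$.

The bounds for averages under arbitrary dependence (Rüschendorf 1982, Meng 1994, Vovk and Wang 2020) are sharper. They certify $c$ when

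$$E\{\Phi(N-c)\,|\,N>z\}\le\beta.\tag{2.2}$$

Condition (2.2) always requires $c>z+a$. As $\beta\to0$, its smallest solution satisfies $c^2=2a^2+4\log(1/\alpha)+o(1)$. We reach $z+a$ in the range of finding A. As $\beta\to0$, we replace $4\log(1/\alpha)$ by the optimal $2z^2$. At $\alpha=0.05$, these two terms are $11.98$ and $5.41$.

#### 2.2.3 Gaussian inequalities

Our upper bounds use Gaussian isoperimetry and Ehrhard's (1983) inequality. A central tool is the deviation inequality for convex functions of Gozlan, Madiman, Roberto and Samson (2017), which they report was found independently by van Handel. Our argument for $\beta\to0$ adapts their proof from exponential moments to power moments. The inequalities of Eldan and Lee (2018) and Lehec (2016) apply directly to the averages above, but they lose a constant factor and so do not identify the optimal margin.

The equicorrelated limit in Section 4.1 is the one-factor formula of Vasicek (2002). Tian et al. (2023) calibrate averages of p-values under equicorrelation.

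## 3 Main Results

The first theorem describes how far the margin in Theorem 3.2 of Liao and Jiang can be reduced on either side of the risk curve.

**Theorem 3.1.** *For the class $\mathcal M$ defined by (A1) and (A2), and for $\alpha\in(0,1/2)$ and $\beta\in(0,1)$, the margin $c^*=c^*(\alpha,\beta)$ has the following properties.*

*(i) If $\beta\ge e\alpha$ or $\beta>1/2$, then $c^*=z+a$.*

*(ii) In all cases, $z+a\le c^*\le z+a+(h-z)_+^2/(2h)$.*

*(iii) If $\beta\le\alpha$, then $c^*>z+a$ and*
$$2(z^2+a^2)\le (c^*)^2\le2(z^2+a^2)+2 .$$

*(iv) For fixed $\alpha$, $(c^*)^2=2(z^2+a^2)+o(1)$ as $\beta\to0$.*

*Proof.* The lower bounds are proved in Section 4, and the upper bounds in Appendix A.2.

The two formulas have a common explanation. Suppose that many classifiers have pairwise error correlation $\tau$. The standardized difference $R(\theta)-r$ then has a component of variance $\tau$ that is shared by all posterior draws, and this component is controlled at level $\alpha$. The remaining sampling error and the posterior noise have total variance $2-\tau$. They vary from draw to draw and are controlled at level $\beta$. The required margin is therefore

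$$\sqrt\tau\,z+\sqrt{2-\tau}\,a.\tag{3.1}$$

This is largest at $\tau=1$ when $a\le z$, and at $\tau=2z^2/(z^2+a^2)$ otherwise. The upper bounds of the theorem limit what any other dependence structure can add. Table 1 gives numerical values.

Table 1: Bounds on the optimal margin

| $\alpha$ | $\beta$ | Lower bound | Upper bound | Markov bound |
|---|---|---|---|---|
| 0.05 | 0.25 | 2.32 | 2.32 | 3.17 |
| 0.01 | 0.05 | 3.97 | 3.97 | 4.65 |
| 0.05 | 0.05 | 3.29 | 3.33 | 3.97 |
| 0.05 | 0.01 | 4.03 | 4.17 | 4.65 |
| 0.05 | 0.001 | 4.95 | 5.15 | 5.50 |

We turn to Corollary 3.1 of Liao and Jiang. Fix $\xi,\delta\in(0,1)$. For a nonrandom target $r_0$, risk control fails on the event

$$\mathcal F_n(c,r_0)=\Big\{P_{EL}(r\le r_0|D)>\xi,\ \ P_{EL}\big(R(\theta)>r_0+c\,\sigma(\theta)/\sqrt n\ \big|\ r\le r_0,D\big)>\delta\Big\}.$$

Define

$$c^\dagger=\inf\Big\{c:\ \limsup_{n\to\infty}\ \sup_{\mathcal M,\,r_0}P\big(\mathcal F_n(c,r_0)\big)\le\alpha\Big\}.$$

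**Theorem 3.2.** *All four parts of Theorem 3.1 hold with $c^\dagger$ in place of $c^*$ and with*
$$\beta=\frac{\xi\delta}{1-\xi+\xi\delta}.$$

*Proof.* Given in Appendix A.3.

Targets chosen from the data can also be handled. The event $\mathcal F_n(c,r_0)$ implies $M_n(c)>\xi\delta$, whatever the value of $r_0$. Hence any $c>c^*(\alpha,\xi\delta)$ protects all targets simultaneously.

Both theorems rest on the following inequality, which holds in every dimension.

**Theorem 3.3.** *Let $G_1,\dots,G_m$ be jointly Gaussian, each standard normal, with arbitrary correlations. Let $w_j\ge0$ sum to one, and put $T(c)=\sum_jw_j\Phi(G_j-c)$. For $\alpha\in(0,1/2)$ and $\beta\in(0,1)$, we have $P(T(c)>\beta)\le\alpha$ in each of the following cases:*

*(a) $c\ge z+a+(h-z)_+^2/(2h)$;*

*(b) $\beta>1/2$ and $c\ge z+a$;*

*(c) $c\ge\{2(z^2+a^2)+2\}^{1/2}$;*

*(d) $c\ge\{2(z^2+a^2)+\kappa\}^{1/2}$, where $\kappa>0$ and $\beta$ is below a positive threshold depending only on $\alpha$ and $\kappa$.*

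*Proof.* Given in Appendix A.1.

Two consequences follow. Let $r^*=\inf_\theta R(\theta)$, and let $\hat r_\xi=\inf\{t:P_{EL}(r\le t|D)\ge\xi\}$. The first turns Corollary 3.2 of Liao and Jiang into a confidence limit.

**Corollary 3.1.** *Let $\alpha<1/2$. The bound*
$$\limsup_{n\to\infty}\ \sup_{\mathcal M}P\Big(r^*>\hat r_\xi+\frac{c}{2\sqrt n}\Big)\le\alpha$$
*holds for every $c>\max\{c^*(\alpha,\xi),0\}$, and holds with $c=0$ when $\xi=1-\alpha$. It fails whenever $c<\max_{0\le\tau\le1}\{\sqrt\tau\,z_\alpha+\sqrt{2-\tau}\,z_\xi\}$.*

*Proof.* Since $\sigma\le1/2$, for $c\ge0$ the event in question implies $M_n(c)\ge\xi$. This gives the first claim. For the second, apply Theorem 3.3(b) at the levels $(\alpha',1-\alpha')$ with $\alpha<\alpha'<1/2$, use Lemmas A.1 and A.2, and let $\alpha'\downarrow\alpha$. For the last, use the example of Section 4.1. There $R\equiv\sigma\equiv1/2$, so $M_n(c)>\xi$ implies the event in question. Q.E.D.

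The second consequence concerns averages of p-values. Under arbitrary dependence such an average must be doubled to be valid (Rüschendorf 1982, Meng 1994).

**Corollary 3.2.** *In the setting of Theorem 3.3, the one-sided p-values $p_j=\bar\Phi(G_j)$ satisfy $P(\sum_jw_jp_j\le\alpha)\le\alpha$ for every $\alpha<1/2$. The statement is false at $\alpha=1/2$.*

*Proof.* Part (b) with $c=0$ gives $P(\sum_jw_jp_j<\alpha')\le\alpha'$ for all $\alpha'<1/2$. Let $\alpha'\downarrow\alpha$. If $m=2$ and $G_2=-G_1$, the equally weighted average is identically $1/2$. Q.E.D.

## 4 Least Favourable Examples

Call a problem *null* if $Y$ is a fair coin independent of $X$, the loss is $|Y-C(X,\theta)|$, and $q\equiv1$. Then $R\equiv\sigma\equiv1/2$, so the problem belongs to $\mathcal M$. The losses of two actions have correlation

$$\Sigma(\theta,\theta')=E\{(2C(X,\theta)-1)(2C(X,\theta')-1)\}.$$

Fix a null problem. Lemma A.1 gives $M_n(c)=\int\Phi(Z_\theta-c)\,d\pi+o_P(1)$, where $Z_\theta=\sqrt n(R-\hat R)/\sigma$. By Fubini's theorem, the central limit theorem and dominated convergence,

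$$E\{M_n(c)^k\}\to\int E\prod_{j=1}^k\Phi(G_{\theta_j}-c)\,d\pi(\theta_1)\cdots d\pi(\theta_k),\tag{4.1}$$

where $G$ is centred Gaussian with covariance $\Sigma$. Since $M_n(c)\in[0,1]$, it converges in law to a variable $S(c)$ with these moments. By the portmanteau theorem and the monotonicity of $M_n$ in $c$,

$$P(S(c)>\beta)>\alpha\quad\Longrightarrow\quad c^*(\alpha,\beta)\ge c.\tag{4.2}$$

### 4.1 Linear rules with a Gaussian prior

Fix $\tau\in(0,1)$ and choose $b>0$ with $(2\Phi(b)-1)^2=\tau$. Consider the null problem

$$X\sim N(0,I_d),\qquad C(X,\theta)=I(X^T\theta+b\sqrt d>0),\qquad\pi=N(0,I_d).$$

The family has finite Vapnik-Chervonenkis dimension, so it satisfies the uniform convergence condition of Liao and Jiang.

For independent prior draws $\theta$ and $\theta'$, the conditional covariance matrix of $(X^T\theta,X^T\theta')/\sqrt d$ tends in probability to $I_2$ as $d\to\infty$. Hence $\Sigma(\theta,\theta')\to\tau$ in probability.

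The integrand in (4.1) is a bounded continuous function of the correlation matrix. The moments of $S(c)$ therefore converge to those obtained from $G_j=\sqrt\tau N+\sqrt{1-\tau}N_j$, with independent standard normal $N_j$. Conditioning on $N$ shows that, as $d\to\infty$, $S(c)$ converges in law to

$$\Phi\Big(\frac{\sqrt\tau N-c}{\sqrt{2-\tau}}\Big).$$

This variable exceeds $\beta=\Phi(-a)$ exactly when $N>(c-a\sqrt{2-\tau})/\sqrt\tau$. If $c$ is smaller than (3.1), that event has probability greater than $\alpha$. So (4.2) applies for a sufficiently large fixed $d$, and $c^*$ is at least (3.1) for every $\tau\in(0,1)$.

Letting $\tau\to1$ gives $c^*\ge z+a$. If $\beta<\alpha$, the choice $\tau=2z^2/(z^2+a^2)$ gives

$$c^*\ge\{2(z^2+a^2)\}^{1/2}>z+a .$$

### 4.2 Two nearly identical rules

When $\beta=\alpha$, both of these lower bounds equal $2z$. We show that nevertheless $c^*>2z$.

Take a null problem with two threshold rules $I(X>\theta)$ of equal prior mass that disagree with probability $s^2$. Their correlation is $1-2s^2$, so

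$$S(c)=\tfrac12\sum_\pm\Phi\big(\sqrt{1-s^2}\,N\pm sN'-c\big).$$

Define $k(y)$ by $\frac12\sum_\pm\Phi(-z-k(y)\pm y)=\Phi(-z)$. This function is smooth and even, and $|k(y)|\le|y|$. Expanding $\Phi$ at $-z$ gives

$$-k+\frac z2(y^2+k^2)-\frac{z^2-1}2ky^2+\frac{z^3-3z}{24}y^4=O(y^6).$$

Solving for $k$ yields

$$k(y)=\frac z2y^2+\Big(\frac z8-\frac{z^3}{12}\Big)y^4+O(y^6).$$

The last remainder bound holds for all real $y$, because $|k(y)|\le|y|$.

The event $S(2z)>\alpha$ is the event $N>z+\Delta$, where $\Delta=\{z-k(sN')\}(1-s^2)^{-1/2}-z$. As $s\to0$,

$$\Delta=\frac z2(1-N'^2)s^2+\Big\{\frac{3z}8-\frac z4N'^2-\Big(\frac z8-\frac{z^3}{12}\Big)N'^4\Big\}s^4+O\big(s^6(1+N'^6)\big).$$

Thus $E\Delta=(z^3-z)s^4/4+O(s^6)$, $E\Delta^2=z^2s^4/2+O(s^6)$ and $E|\Delta|^3=O(s^6)$. Taylor's theorem gives

$$P(S(2z)>\alpha)=\alpha-\phi(z)\Big(E\Delta-\frac z2E\Delta^2\Big)+O(s^6)=\alpha+\frac{z\phi(z)}4s^4+O(s^6).$$

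For small $s>0$ this exceeds $\alpha$. Since $S(c)$ is continuous in $c$, the strict inequality persists for some $c>2z$, and (4.2) applies. This completes the lower bounds in Theorem 3.1.

## 5 Conclusion

Under (A1) and (A2), the worst-case calibration of the EL-posterior has two regimes. For $\beta\ge e\alpha$ or $\beta>1/2$, an arbitrary family needs no wider margin than one classifier. For $\beta\le\alpha$ a wider margin is necessary, and Gaussian linear rules are asymptotically least favourable as $\beta\to0$ with $\alpha$ fixed.

We have not located the exact boundary between the regimes, and for fixed $\beta\le\alpha$ we have bounds rather than an exact value. Section 4.2 shows that maximizing (3.1) cannot give the exact answer at all levels. We also leave open the optimal margin for the two-sided error $|r-R(\theta)|$.

## A Appendix

### A.1 Proof of Theorem 3.3

Let $g$ have the standard Gaussian law $\gamma$ on $\mathbb R^m$. We use three known results.

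(G1) If $\gamma(A)=\Phi(x)$, then the open $t$-neighbourhood of $A$ has measure at least $\Phi(x+t)$ (Sudakov and Tsirelson 1974, Borell 1975).

(G2) If $f:\mathbb R^m\to\mathbb R$ is convex and $Ee^{f(g)}=1$, then $P(f(g)\ge t)\le\bar\Phi(\sqrt{2t})$ for $t>0$ (Gozlan et al. 2017, Theorem 1.4).

(G3) If $F:\mathbb R^m\to\mathbb R$ is convex, then $F(g)$ has the law of $H(N)$ for a nondecreasing convex function $H$ (Ehrhard 1983; see Gozlan et al. 2017, Section 4).

Write $G_j=\langle g,u_j\rangle$ with unit vectors $u_j$. Since $T$ decreases in $c$, it suffices to treat the smallest $c$ in each case. For $\lambda>0$, apply (G2) to $f=\log\sum_jw_je^{\lambda G_j}-\lambda^2/2$. With probability at least $1-\alpha$,

$$\sum_jw_je^{\lambda G_j}\le e^{(\lambda^2+z^2)/2}.\tag{A.1}$$

**Case (a).** The function $\log\bar\Phi$ is concave and has slope $-h$ at $a$. Hence $\Phi(x-c)=\bar\Phi(c-x)\le\beta e^{h(x+a-c)}$ for all $x$. Take $\lambda=\max(h,z)$. On the event (A.1), Jensen's inequality gives

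$$T(c)\le\beta e^{h(a-c)}\Big(\sum_jw_je^{\lambda G_j}\Big)^{h/\lambda}\le\beta\exp\Big\{h\Big(a+z+\frac{(\lambda-z)^2}{2\lambda}-c\Big)\Big\}=\beta .$$

**Case (b).** Let $A=\{g:T(c)>\beta\}$, and take $g,g'\in A$. For some $j$, the numbers $x=\langle g,u_j\rangle$ and $x'=\langle g',u_j\rangle$ satisfy

$$\Phi(x-c)+\Phi(x'-c)>2\beta>1 .$$

Put $v=(x+x')/2-c$. The display forces $v>0$. For such $v$, the function $y\mapsto\Phi(v+y)+\Phi(v-y)$ is even and decreasing on $[0,\infty)$. Therefore $2\Phi(v)>2\beta$, which means $v>-a$. It follows that

$$\|g+g'\|\ge x+x'>2(c-a)=2z .$$

So $-A$ is disjoint from the open $2z$-neighbourhood of $A$. Suppose that $\gamma(A)>\Phi(-z)$. By (G1) that neighbourhood has measure greater than $\Phi(z)$, while $\gamma(-A)>\Phi(-z)$. These measures sum to more than one, a contradiction.

**Case (c).** Integrating $\phi(u)\le(2\pi)^{-1/2}e^{\lambda^2/2-\lambda u}$ gives $\bar\Phi(y)\le e^{\lambda^2/2-\lambda y}/(\lambda\sqrt{2\pi})$ for all real $y$. Take $\lambda=c/2$. On the event (A.1),

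$$T(c)\le\frac{e^{-c^2/4+z^2/2}}{\lambda\sqrt{2\pi}}=\beta\,\frac h{\lambda\sqrt e}.$$

We have $\operatorname{Var}(N|N>a)=1+ah-h^2\ge0$ and $ah\le a^2+h^2/4$. Hence

$$h^2\le\tfrac43(1+a^2)\le\tfrac e2(1+a^2)\le e\lambda^2,$$

and $T(c)\le\beta$.

**Case (d).** For $p\ge2$, put $J_p(v)=E\{1+v(N-z)/p\}_+^p$. These functions are convex on $\mathbb R$. By dominated convergence they tend to $e^{v^2/2-vz}$ as $p\to\infty$, and convexity makes the convergence uniform on compact sets. For large $p$ we have $J_p(2z)>J_p(z)$, so the infimum over $v\ge0$ is attained in $[0,2z]$. This infimum therefore tends to $e^{-z^2/2}$. Fix $p$, depending only on $\alpha$ and $\kappa$, such that

$$\inf_{v\ge0}J_p(v)\ge e^{-z^2/2-\kappa/8}.\tag{A.2}$$

We next bound $T(c)^{1/p}$ by a convex function of $g$. We have $(\log\Phi)''\ge-1$ everywhere, and $(\log\Phi)'(x)\ge|x|$ for $x<0$. Thus $(\log\Phi)''+\{(\log\Phi)'\}^2/p\ge0$ on $(-\infty,-\sqrt p\,]$, and $\Phi^{1/p}$ is convex there. Its derivative on $\mathbb R$ has a finite supremum $L$. Consequently

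$$\chi(x)=\Phi\big(\min(x,-\sqrt p)\big)^{1/p}+L(x+\sqrt p)_+$$

is positive and convex, and $\chi^p\ge\Phi$. By Minkowski's inequality,

$$F(g)=\Big\{\sum_jw_j\chi(G_j-c)^p\Big\}^{1/p}$$

is convex, and $T(c)\le F^p$. Since $\chi^p=\Phi$ on $(-\infty,-\sqrt p\,]$, for $c\ge\sqrt p$ we have

$$EF^p\le\bar\Phi(c/\sqrt2)+C_p\,e^{-(c-\sqrt p)^2/2},$$

where $C_p$ depends only on $p$.

As $\beta\to0$ we have $c\to\infty$, and the second term is negligible relative to the first. Since $\bar\Phi/\phi$ is decreasing, the first term is at most $\beta e^{-z^2/2-\kappa/4}$. So for $\beta$ below a threshold depending only on $\alpha$ and $\kappa$,

$$EF^p\le\beta e^{-z^2/2-\kappa/8}.\tag{A.3}$$

Take $H$ from (G3), and set $t=H(z)>0$. Then $P(F>t)\le\alpha$. A supporting line at $z$ gives $H(x)\ge t\{1+v(x-z)/p\}_+$ for some $v\ge0$. Hence $EF^p\ge t^pJ_p(v)$. Now (A.2) and (A.3) imply $t^p\le\beta$, and so $P(T(c)>\beta)\le P(F>t)\le\alpha$. Q.E.D.

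### A.2 Proof of Theorem 3.1

Two lemmas carry Theorem 3.3 over to the EL-posterior. Define

$$Z_\theta=\frac{\sqrt n\{R(\theta)-\hat R(\theta)\}}{\sigma(\theta)},\qquad U=\frac{\sqrt n\{R(\theta)-r\}}{\sigma(\theta)}.$$

Let $\nu$ be the probability measure proportional to $\sigma(\theta)q(R(\theta)|\theta)\pi(d\theta)$. For a probability measure $\mu$ on $\Theta$, put $S_n(c;\mu)=\int\Phi(Z_\theta-c)\,d\mu(\theta)$.

**Lemma A.1.** *Let $e_n$ be the total variation distance between the posterior law of $(\theta,U)$ and $\nu(d\theta)\phi(u-Z_\theta)\,du$. Then $\sup_{\mathcal M}Ee_n\to0$. In particular, $|M_n(c)-S_n(c;\nu)|\le e_n\to0$ in probability, uniformly over $\mathcal M$.*

*Proof.* Change variables to $v=u-Z_\theta$, so that $r=\hat R-\sigma v/\sqrt n$. With respect to $\pi(d\theta)\,dv$, the two laws have the unnormalized densities

$$f_n=\sigma\,q(r|\theta)\Lambda_n(\theta,r),\qquad f=\sigma\,q(R|\theta)e^{-v^2/2},$$

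where $f_n=0$ for $r\notin[0,1]$.

Any feasible weight vector is at total variation distance at least $|\hat R-r|$ from the uniform weights. Pinsker's inequality gives $-n^{-1}\sum_i\log(np_i)\ge2(\hat R-r)^2$, and hence $\Lambda_n\le e^{-2\eta^2v^2}$. The integrals of $f_n$ and $f$ over $|v|>K$ are therefore uniformly small when $K$ is large.

Fix $K$ and $\theta$, and let $\hat\sigma^2$ be the empirical variance of the losses. By Chebyshev's inequality, the event

$$|\hat R-R|+|\hat\sigma^2-\sigma^2|\le n^{-1/4}$$

has probability $1-o(1)$. Here and below, the error terms depend only on $n$, $K$ and $\eta$.

Work on this event, with $|v|\le K$. Condition (A1) implies $R\in[\eta^2,1-\eta^2]$. So $r\in[0,1]$ for large $n$, and $q(r|\theta)=q(R|\theta)+o(1)$. With $x_i=\rho(W_i,\theta)-r$, Taylor's theorem gives

$$\ell(t):=\sum_i\log(1+tx_i/\sqrt n)=t\sigma v-\tfrac12t^2\sigma^2+o(1),\qquad|t|\le K/\eta+1 .$$

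The quadratic has maximum $v^2/2$ at $t=v/\sigma$, and is smaller by at least $\eta^2/2$ at both endpoints. The concave function $\ell$ therefore has an interior maximum equal to $v^2/2+o(1)$. The dual formula for EL (Owen 1990) now gives $\Lambda_n=e^{-\max\ell}=e^{-v^2/2}+o(1)$.

Both densities are bounded by $1/\eta$, so Fubini's theorem yields $\sup_{\mathcal M}E\|f_n-f\|_1\to0$. Finally, $\|f\|_1\ge\eta^2$ and $e_n\le2\|f_n-f\|_1/\|f\|_1$. Q.E.D.

**Lemma A.2.** *Suppose that $P(T(c)>\beta')\le\alpha$ for all Gaussian vectors and weights as in Theorem 3.3. Then for every $\beta''>\beta'$,*
$$\limsup_{n\to\infty}\ \sup_{\mathcal M,\,\mu}P\big(S_n(c;\mu)\ge\beta''\big)\le\alpha,$$
*where $\mu$ ranges over nonrandom probability measures on $\Theta$.*

*Proof.* Choose sample sizes, problems and measures $\mu_n$ along which the probability tends to the left side. Fix $m$, and put $\epsilon=(\beta''-\beta')/2$.

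Draw $\theta_1,\dots,\theta_m$ independently from $\mu_n$, and independently of $D$. The mean squared difference between $m^{-1}\sum_j\Phi(Z_{\theta_j}-c)$ and $S_n(c;\mu_n)$ is at most $1/(4m)$. So for each $n$ there are nonrandom points $\theta_1,\dots,\theta_m$ with the same bound. For these points,

$$P\big(S_n(c;\mu_n)\ge\beta''\big)\le P\Big(\frac1m\sum_j\Phi(Z_{\theta_j}-c)\ge\beta'+\epsilon\Big)+\frac1{4m\epsilon^2}.$$

Pass to a subsequence along which the correlation matrix of $(Z_{\theta_j})_{j\le m}$ converges. The standardized losses are bounded by $1/\eta$, so the multivariate Lindeberg theorem gives a Gaussian limit with standard normal coordinates. By the portmanteau theorem, the first term on the right has limit superior at most $\alpha$. Let $m\to\infty$. Q.E.D.

*Proof of the upper bounds in Theorem 3.1.* Let $c$ be strictly larger than one of the thresholds in Theorem 3.3 that applies at $(\alpha,\beta)$. Each threshold is continuous in $\beta$, so the same case applies to $c$ at some $\beta'<\beta$. Lemma A.2 gives a $\beta''<\beta$ with

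$$\limsup_{n\to\infty}\ \sup_{\mathcal M,\,\mu}P\big(S_n(c;\mu)\ge\beta''\big)\le\alpha.\tag{A.4}$$

Lemma A.1 then shows that $c^*\le c$. This proves the upper bounds in (ii), (iii) and (iv), and the one in (i) when $\beta>1/2$.

It remains to show that $\beta\ge e\alpha$ implies $h\le z$, since (i) then follows from (ii). Conditionally on $N>a$, the variable $\bar\Phi(N)/\beta$ is uniform on $(0,1)$. By the concavity of $\log\bar\Phi$,

$$\log\bar\Phi(h)\ge E\{\log\bar\Phi(N)\,|\,N>a\}=\log\beta-1\ge\log\alpha .$$

Hence $h\le z$. Q.E.D.

### A.3 Proof of Theorem 3.2

Let $B=\{\theta:R(\theta)>r_0+c\,\sigma(\theta)/\sqrt n\}$, and put

$$w=\nu(B^c),\qquad x=P_{EL}(\theta\in B,\,r\le r_0|D),\qquad y=P_{EL}(\theta\notin B,\,r\le r_0|D).$$

Then $\mathcal F_n(c,r_0)=\{x+y>\xi,\ x>\delta(x+y)\}$.

*Upper bounds.* Let $c$ be as in (A.4). Write $S_n=S_n(c;\nu(\cdot|B))$, with $S_n=0$ if $\nu(B)=0$. The conditions $\theta\in B$ and $r\le r_0$ imply $U>c$. Lemma A.1 therefore gives

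$$x\le(1-w)S_n+e_n,\qquad y\le w+e_n .$$

On $\mathcal F_n(c,r_0)$ we have $x>\xi\delta$. By the definition of $\beta$, we also have

$$x+\beta y=\beta(x+y)+(1-\beta)x>\xi\{\beta+(1-\beta)\delta\}=\beta .$$

Together these inequalities yield $1-w>\xi\delta-e_n$ and $(1-w)(\beta-S_n)<2e_n$. If also $e_n\le\xi\delta/2$, then

$$S_n\ge\beta-\frac{4e_n}{\xi\delta}.$$

Since $e_n\to0$ in probability uniformly, (A.4) shows that $c^\dagger\le c$. Every upper bound proved for $c^*$ thus holds for $c^\dagger$.

*Lower bounds.* It suffices to prove (4.2) with $c^\dagger$ in place of $c^*$. Take a null problem with $P(S(c')>\beta)>\alpha$, and let $c<c'$.

Add a binary predictor that equals $Y$ with probability $3/4$, and add one action $\theta_\circ$ that outputs this predictor. Its risk is $1/4$. Give it the prior mass that makes $\nu(\{\theta_\circ\})=\xi(1-\delta)$, and scale the rest of the prior proportionally. The enlarged problem belongs to $\mathcal M$.

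Set $r_0=1/2-c'/(2\sqrt n)$. For large $n$, the set $B$ consists of all the original actions, so $w=\xi(1-\delta)$. By Lemma A.1, $(x,y)$ converges in law to $((1-w)S(c'),\,w)$. Since $(1-w)\beta=\xi\delta$, this limit satisfies both strict inequalities defining $\mathcal F_n(c,r_0)$ whenever $S(c')>\beta$. Hence

$$\liminf_{n\to\infty}P\big(\mathcal F_n(c,r_0)\big)\ge P(S(c')>\beta)>\alpha .$$

This holds for every $c<c'$, so $c^\dagger\ge c'$. Q.E.D.
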